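# The cost of precomputing weighted diffusion kernels on partial rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondor and Barbosa evaluate diffusion kernels between rankings of $k$ out of $n$ items in $O((2k)^{2k+3})$ operations, given certain precomputed Fourier matrices. We study the total cost for their weighted adjacent transposition kernel, when the weights are part of the input and polynomially many bits of accuracy are requested. Up to polynomial factors, time $n^k$ suffices. We prove, without any complexity assumption, that the infimum of the $\theta$ for which time $n^{\theta k}$ suffices equals the infimum of the $\theta$ for which #3-SAT of pathwidth $s$ can be solved in time $2^{\theta s}$. The problem is also #W[1]-hard. Unless #3-SAT in $\nu$ variables has a $2^{O(\nu^{1-\delta})}$ algorithm for some $\delta>0$, the exponent $k$ cannot be lowered to $O(k^{1-\varepsilon})$, even at the price of a factor $2^{\mathrm{poly}(k)}$. The lower bounds hold for top-$k$ and interleaving rankings, for weights within $2^{-n}$ of uniform, and for a single entry of the precomputed matrices.

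## 1 Introduction

A kernel on permutations extends to partial rankings by averaging over all completions. Kondor and Barbosa (2010) showed that for rankings of order $k$ this average depends only on small blocks of the kernel's Fourier transform. Given the blocks, their Theorem 13 evaluates it in $O((2k)^{2k+3})$ operations, whatever the number $n$ of items. For ranking they recommend the diffusion kernel of adjacent transpositions, and they point out that their results also cover a version with a separate weight for each transposition.

The dependence on $n$ remains in the computation of the blocks. These are cut out of exponentials of matrices of dimension $O(n^k)$, so dense linear algebra costs $O(n^{3k})$. Kondor and Barbosa leave the handling of large $n$ open. One might hope for a total cost of $k^{O(k)}\mathrm{poly}(n)$, since the blocks are small and the items only move along a path.

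We show how far the total cost can be improved for the weighted kernel at high precision. Lowering the exponent from $3k$ to $k$ is easy. Our main result is that going further is exactly as hard as speeding up general dynamic programming: the best achievable coefficient of $k$ is the same as the best coefficient of the pathwidth for #3-SAT (Theorem 11). The reduction makes all but a constant number of the $k$ ranked items act as memory cells of nearly $\log_2 n$ bits each. It also shows that a total cost of $k^{O(k)}$ times a polynomial would count the solutions of a 3-CNF formula in $\nu$ variables in time $2^{O(\sqrt{\nu\log\nu})}$ (Theorem 12).

Lower bounds of this kind have customarily rested on the Exponential Time Hypothesis, which is now reported to be false, along with its counting version (MIT Hardness Group et al., 2026). We do not use it. Our reductions are unconditional, and our one conditional statement assumes a weaker hypothesis of the type proposed in that paper.

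Later work on partial rankings has used kernels with closed forms (Jiao & Vert, 2015) or Monte Carlo estimates (Lomeli et al., 2018). We know of no earlier lower bound on the exponent of $n$ for diffusion kernels. The closest results come from quantum complexity, where weighted sums of adjacent transpositions appear as Heisenberg chains. Interacting particles on suitably designed graphs are universal (Childs et al., 2013). So are free fermions with a few time-independent interactions (Pham & Santos, 2026; Arunachalam et al., 2026), which answers a question of Bravyi and Gosset (2017). Qubit chains with XYZ couplings and local fields have QMA-complete ground energy (arXiv:2612.40049), and Bremner et al. (2022) study general local Hamiltonians parameterized by particle number. Our setting has only swaps on a path, and the reduction must preserve the exponent. We do take from the impurity literature the idea of computing with one interaction in an otherwise free chain.

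Section 2 defines the problems and gives the upper bound. Section 3 turns kernel values into moments of an exclusion process. Section 4 uses these moments to count sequences of energy-preserving collisions, and Section 5 makes the collisions run a program. Section 6 derives the complexity results.

## 2 Kernels, partial rankings, and formulas of bounded width

A total ranking is a bijection $\sigma$ from the items to the positions $[n]=\{1,\dots,n\}$, with position 1 at the top. A list of $k$ items defines two sets of total rankings. Its **top-$k$ ranking** puts the items in positions $1,\dots,k$ in the listed order. Its **interleaving ranking** prescribes only their relative order.

Let $\tau_i$ swap positions $i$ and $i+1$. For $w\in\mathbb R^{n-1}$ put

$$L_w=\sum_{i=1}^{n-1}w_i(1-\tau_i),\qquad K_w(R,R')=\frac1{|R||R'|}\sum_{\sigma\in R}\sum_{\sigma'\in R'}[\exp(-L_w)]_{\sigma',\sigma}.$$

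The diffusion parameter is absorbed into $w$. We use the symbol $L_w$ in every representation of $\mathbb S_n$.

An instance of **Top** or **Interleaving** consists of rational weights $w_i\in[1,2]$, two rankings of that type and of order $k$, and an integer $b$ in unary. The task is to approximate $K_w(R,R')$ within $2^{-b}$. We write $\ell$ for the length of the instance, so $\ell\ge n,b$. Algorithms are deterministic, and constants in exponents are absolute unless stated otherwise.

For $n\ge2k$, the irreducible representation of shape $(n-k,k)$ has a unit vector $u$, unique up to sign, that is fixed by all permutations of the bottom $n-k$ positions. The block that Kondor and Barbosa precompute at this shape for top-$k$ rankings is therefore the single number $\langle u,\exp(-L_w)u\rangle$. The problem **Entry** asks for this number within $2^{-b}$.

Now let $\Phi$ be a CNF formula with at most three literals per clause, and let $|\Phi|$ be its number of variables plus clauses. A **schedule** is a sequence of events in which every variable is *introduced* once and later *forgotten*, and every clause is *tested* while its variables are alive. Its **width** is the largest number of variables alive at once. Thus a schedule of width $s$ is a path decomposition of the primal graph with bags of size at most $s$.

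The problem **#PW** is to count the solutions of $\Phi$, given a schedule of width $s$. Dynamic programming solves it in time $2^s|\Phi|^{O(1)}$. Its decision version is the reference problem in the equivalences of Iwata and Yoshida (2015) and Lampis (2025). Longer clauses can be allowed at the cost of adding two to the width: define auxiliary variables as the ORs of successive prefixes of the clause. This preserves the number of solutions.

**Proposition 1** *Top and Interleaving can be solved in time $n^k\ell^{O(1)}$. They also reduce in time $\ell^{O(1)}$ to instances of #PW of width $k\lceil\log_2n\rceil+O(\log\ell)$.*

**Proof.** Let $I,I'$ be the items listed by $R,R'$. Membership in $R$ depends only on the *placement* of $I$, an injection $I\to[n]$. For a placement $y$, let $f(y)$ count its extensions in $R'$.

In the top-$k$ case, $f(y)=(n-|I\cup I'|)!$ if the shared items have the positions required by $R'$ and the items of $I\setminus I'$ lie outside $[k]$. Otherwise $f(y)=0$. In the interleaving case, $f(y)=0$ unless the shared items are ordered as in $R'$. If they are, they divide the positions into gaps, and

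$$f(y)=(n-|I\cup I'|)!\prod_{\text{gaps}}\binom{u}{u'}.$$

Here $u$ counts the unused positions in the gap, and $u'$ counts the items of $I'\setminus I$ that $R'$ assigns to it.

Let $q$ be a common denominator of the weights. Then

$$|R||R'|K_w(R,R')=\exp\Big(-\sum_iw_i\Big)\sum_{j\ge0}\frac{Y_j}{q^jj!},$$

$$Y_j=\sum_x\sum_{i_1,\dots,i_j}(qw_{i_1})\cdots(qw_{i_j})\,f(\tau_{i_j}\cdots\tau_{i_1}x),$$

where $x$ runs over the placements allowed by $R$. Since $Y_j\le|R|(2nq)^j$, the first $O(n+b)$ terms suffice. Repeatedly applying $\sum_i qw_i\tau_i$ to a vector indexed by placements proves the first claim.

For the second, $Y_j$ counts the accepting runs of a nondeterministic procedure that stores $k$ positions and $O(\log\ell)$ other bits. It guesses $x$, guesses and applies the transpositions one at a time, and finally scans the positions to find the factors of $f$. To multiply the number of runs by a tabulated integer $z$, it guesses a binary string of fixed length bit by bit and checks that its value is less than $z$.

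Arrange this as a fixed sequence of $\ell^{O(1)}$ steps, each updating one prescribed position and the extra bits according to an explicit table. For each step, introduce variables for the new values, test one clause for each forbidden combination of old and new values, and forget the old values. Each step involves $O(\log\ell)$ bits, so it needs $\ell^{O(1)}$ clauses. Fixing the initial state and requiring acceptance gives the formula. ■

## 3 From kernel values to moments

Let $V_{n,r}$ have an orthonormal basis $e_X$ indexed by the $r$-subsets of $[n]$. We regard $X$ as the positions of $r$ indistinguishable particles. Three vectors will be used:

$$e=e_{[r]},\qquad g=\sum_X(n-\max X)\,e_X,\qquad \Pi e.$$

Here $\Pi$, defined for $n\ge2r$, is the orthogonal projection onto the component of shape $(n-r,r)$. That component occurs once, and is the kernel of the map $e_X\mapsto\sum_{y\in X}e_{X\setminus\{y\}}$. For any vector $v$ write $F_v(w)=\langle v,\exp(-L_w)v\rangle$, and call $\langle v,L_w^jv\rangle$ its **moments**.

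**Lemma 2** *Up to explicit rational factors with polynomially many bits:*

1. *$F_e$ on $V_{n,k}$ is a sum of $k!$ top-$k$ kernel values;*
2. *$F_g$ on $V_{n,k-1}$ is a sum of at most $k!^2n^2$ interleaving kernel values of order $k$;*
3. *$F_{\Pi e}$ on $V_{n,k}$ is the number requested in Entry.*

**Proof.** Fix a top-$k$ ranking $R$ and let $R'$ run over the orderings of the same items. Then $\sum_{R'}K_w(R,R')=F_e(w)/(n-k)!$.

Next fix a set $I$ of $k-1$ items. The number $n-\max\sigma(I)$ counts the items below all of $I$. As a function of $\sigma$, it is the sum of the indicators of the interleaving rankings that list $I$ in some order and then one other item. Summing over pairs of these rankings gives

$$(n!/k!)^2\sum_{R,R'}K_w(R,R')=(k-1)!\,(n-k+1)!\,F_g(w).$$

Finally, $\Pi e$ is fixed by the permutations of the bottom $n-k$ positions. By symmetry its squared norm is $\operatorname{tr}\Pi/\binom nk=1-\binom n{k-1}/\binom nk$, which is positive. ■

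The next lemma is an interpolation argument in the manner of Valiant (1979). It lets us use weights of any size and sign from now on.

**Lemma 3** *Let $v$ be $e$, $g$ or $\Pi e$. Suppose an oracle approximates $F_v$ on $[1,1+2^{-n}]^{n-1}$ to any requested number of bits. Then $\langle v,L_w^jv\rangle$ can be computed exactly, for every rational $w$, in time polynomial in $j$ and the length of $w$.*

**Proof.** Put $\eta=2^{-n}$ and first take $w\in[1,1+\eta/2]^{n-1}$. Then $0\preceq L=L_w\preceq4n$, and $\|v\|^2\le n^22^n$. For $h>0$ with $ih\le\eta/4$, the oracle gives access to

$$h^{-i}\sum_{l=0}^i(-1)^l\binom il F_v((1+lh)w)=\Big\langle v,\Big(\frac{1-\exp(-hL)}h\Big)^i\exp(-L)v\Big\rangle.$$

This differs from $\langle v,L^i\exp(-L)v\rangle$ by at most $\|v\|^2ih(4n)^{i+1}$. Moreover,

$$\langle v,L^jv\rangle=\sum_{i\ge0}\frac{\langle v,L^{j+i}\exp(-L)v\rangle}{i!},$$

and the terms with $i\ge D$ total at most $\|v\|^2(4n)^{j+D}/D!$. We therefore obtain $p$ bits of the moment with $D$, $\log(1/h)$ and the oracle precision all polynomial in $n,j,p$. The vector $n!\,v$ is integral. If $q$ is a common denominator of $w$, the moment is an integer divided by $n!^2q^j$, so rounding recovers it.

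For general $w$, the moment is a polynomial of degree at most $j$ along the line from $(1+\eta/4)\mathbf 1$ to $w$. Evaluate it at $j+1$ rational points close to the first endpoint and interpolate. ■

### 3.1 Interleaving rankings

An interleaving ranking fixes no positions. We can nevertheless confine the particles to the top by inserting one very strong bond. Its effect is given by the decimation rule of Ma, Dasgupta and Hu (1979), which we derive in the form needed.

**Lemma 4** *For $1\le r<n$, the moments of $e\in V_{n,r}$ at rational weights can be computed in polynomial time from the moments of $g\in V_{n+2,r+1}$ at rational weights.*

**Proof.** Insert two new positions after position $r$. Put

$$h_-=1-\tau_r,\qquad h_0=1-\tau_{r+1},\qquad h_+=1-\tau_{r+2},\qquad h_*=1-(r,\,r+3).$$

The range of the projection $P=h_0/2$ is identified with $V_{n,r}$ by

$$e_X\mapsto(e_{X\cup\{r+1\}}-e_{X\cup\{r+2\}})/\sqrt2,$$

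where the elements of $X$ above $r$ are shifted by two. The two coefficients of $g$ involved are equal unless $X=[r]$, when they differ by one. Hence $Pg=e/\sqrt2$.

A direct check on the occupations of the four positions $r,\dots,r+3$ gives

$$h_\pm^2=2h_\pm,\qquad Ph_\pm P=P/2,\qquad Ph_-h_+P=h_*P/2.$$

Let $L_1=2h_-+w_rh_+$. It follows that

$$PL_1P=aP,\qquad \tfrac12PL_1(1-P)L_1P=(\kappa+w_rh_*)P,$$

where $a=1+w_r/2$ and $\kappa=(4+w_r^2-a^2)/2$. Let $L_2$ consist of the original bonds other than bond $r$, with their original weights. It commutes with $P$, and $L_2+w_rh_*$ acts as $L_w$ on the range of $P$.

For large $\rho$ consider

$$G=\rho^2h_0+\rho L_1+L_2-(2\rho^2+a\rho+\kappa).$$

With respect to $P$ and $1-P$, its diagonal blocks are $L_2-\kappa$ and $-2\rho^2+O(\rho)$. Its off-diagonal blocks are those of $\rho L_1$. The Schur complement formula gives

$$(z-G)^{-1}\longrightarrow P(z-L_w)^{-1}P$$

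uniformly on a fixed circle enclosing the spectrum of $L_w$. Thus $\operatorname{rank}P$ eigenvalues of $G$ lie inside the circle. By Weyl's inequality the others are $-2\rho^2+O(\rho)$. Consequently

$$\big\langle g,(1+G/(2\rho^2))^{2j+1}G^jg\big\rangle\longrightarrow\tfrac12\langle e,L_w^je\rangle,$$

since the eigenvalues outside the circle contribute $O(1/\rho)$.

The left side is a Laurent polynomial in $\rho$ with exponents in $[-4j-2,2j]$. It can be evaluated from moments of $g$ of order at most $3j+1$. Its limit is its constant term, which we find by interpolation. ■

A **moment oracle** on $V_{n,r}$ will mean an oracle for the exact moments of $e$, or for those of $\Pi e$, at arbitrary rational weights.

## 4 Counting collisions with moments

We will twice extract the resonant terms of a perturbation series. This can be done efficiently whenever the unperturbed operator has few distinct eigenvalues.

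**Lemma 5** *Let $A,B$ be real symmetric matrices, and let $\Sigma$ be a given finite set of rationals containing the spectrum of $A$. Suppose that the numbers $\langle v,(A+\epsilon B)^iv\rangle$ are rational for rational $\epsilon$ and are supplied by an oracle. Then the rational function*

$$G_j(z)=\big\langle v,(z-A)^{-1}\big(B(z-A)^{-1}\big)^jv\big\rangle$$

*can be computed in time polynomial in $j$, the length of $\Sigma$, and the lengths of the answers. Its coefficient of $(z-E)^{-j-1}$ at $E\in\Sigma$ is $\langle v,P_E(BP_E)^jv\rangle$, where $P_E$ is the spectral projection of $A$.*

**Proof.** At infinity, $G_j(z)=\sum_iz^{-i-1}[\epsilon^j]\langle v,(A+\epsilon B)^iv\rangle$, and each coefficient is found by interpolation in $\epsilon$. The product of $G_j$ with $\prod_{E\in\Sigma}(z-E)^{j+1}$ is a polynomial, determined by the first $(j+1)|\Sigma|$ of these coefficients. The last claim follows from $(z-A)^{-1}=\sum_EP_E/(z-E)$. ■

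### 4.1 A chain with one interaction

On $V_{M,r}$ let $\hat n_i$ indicate that position $i$ is occupied. Let $\mathrm{hop}_i$ act as $\tau_i$ when exactly one of $i,i+1$ is occupied, and as zero otherwise. For a symmetric tridiagonal matrix $J$ with off-diagonal entries $t_i>0$, put

$$H_J=\sum_iJ_{ii}\hat n_i+\sum_it_i\,\mathrm{hop}_i.$$

We simulate this operator, with one added interaction, by a perturbation gadget in the general style of Kempe et al. (2006).

**Proposition 6** *Let $M\ge r\ge2$, and let all $J_{ii}$ and $t_i^2$ be rational. With a moment oracle on $V_{3M,r}$, the polynomial*

$$I_j(U)=\langle e,(H_J+U\hat n_1\hat n_2)^je\rangle$$

*can be computed exactly in time polynomial in $j$ and the length of the data.*

**Proof.** *The unperturbed operator.* Divide $[3M]$ into consecutive triples. For a rational $x_i>0$, give the two bonds inside triple $i$ the weights $x_i/(2x_i+1)$ and $1/(x_i+2)$. Call their operator $A_i$.

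With one particle in the triple, $A_i$ has eigenvalue 1 with unit eigenvector

$$\phi_i=\frac{(x_i,\,-x_i-1,\,1)}{\sqrt{2(x_i^2+x_i+1)}}.$$

Its other eigenvalues are $0$ and $3x_i/(2x_i^2+5x_i+2)<1$. With two particles the spectrum is the same, by exchanging particles and holes. With zero or three particles, $A_i=0$.

The largest eigenvalue of $A=\sum_iA_i$ on $V_{3M,r}$ is therefore $r$. Its eigenspace has the orthonormal basis $\phi_Y=\bigotimes_{i\in Y}\phi_i$, where $|Y|=r$ and the triples outside $Y$ are empty. Let $P$ project onto this space, and identify $\phi_Y$ with $e_Y\in V_{M,r}$. We will use at most three values of $x_i$, so the spectrum of $A$ lies in an explicit set of at most $(r+1)^4$ rationals.

*The perturbation.* For rational $\alpha_i$ and nonzero rational $\omega_i$, let

$$B=\sum_{i=1}^M\alpha_iA_i+\sum_{i=1}^{M-1}\omega_i(1-\tau_{3i}).$$

Then $A+\epsilon B$ has the form $L_w$. Let $q_i$ and $p_i$ be the first and last coordinates of $\phi_i$, and put $c_i=p_iq_{i+1}$. On any bond with occupation indicators $o,o'$ we have $1-\tau=o+o'-2oo'-\mathrm{hop}$. A hop into an occupied triple is annihilated by $P$. Hence, with $\omega_0=\omega_M=0$,

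$$PBP=\sum_i(\alpha_i+\omega_ip_i^2+\omega_{i-1}q_i^2)\hat n_i-\sum_i\omega_ic_i\,\mathrm{hop}_i-2\sum_i\omega_ic_i^2\hat n_i\hat n_{i+1}.\tag{1}$$

*Reaching the eigenspace.* We claim that $\langle\phi_{[r]},(PBP)^j\phi_{[r]}\rangle$ can be computed exactly. Define the level of $X\subset[3M]$ as $\sum_{y\in X}\lceil y/3\rceil$. The operator $A$ preserves levels, and $B$ changes them by at most one. The vector $\phi_Y$ has level at least $r(r+1)/2$, with equality only for $Y=[r]$. Let $d$ be the amount by which the level of $e\in V_{3M,r}$ falls short of $r(r+1)/2$.

Write $(z-A)^{-1}=P/(z-r)+S(z)$, where $S$ is regular at $r$. Consider $G_{j+2d}$ with $v=e$. The outermost $d$ resolvents on either side act at levels where $P$ vanishes. The coefficient of $(z-r)^{-j-1}$ is therefore

$$\langle\psi,(PBP)^j\psi\rangle,\qquad \psi=P(BS(r))^de=\gamma\,\phi_{[r]},\tag{2}$$

for some scalar $\gamma$.

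To see that $\gamma\ne0$, note that every factor $B$ in $\psi$ must raise the level. The number of crossings of each bond between triples is then fixed. So $\gamma$ is a monomial in the $\omega_i$ times its value at $\omega\equiv1$, and we may take $\omega\equiv1$.

Now multiply each basis vector $e_X$ by $(-1)^{\sum_{y\in X}y}$, as in the sign rule of Marshall (1955). In this basis, $A$ and the level-raising part of $B$ have nonnegative entries. On a sector with prescribed numbers of particles in the triples, $A$ is irreducible. If the sector has level below $r(r+1)/2$, the spectral radius is less than $r$, so $S(r)=\sum_{i\ge0}A^i/r^{i+1}$ has strictly positive entries there. The coordinates of $\phi_{[r]}$ on its sector are nonzero and of one sign. Thus there is no cancellation in $\gamma$. A nonzero term is obtained by moving the last particle one triple at a time to triple $r$, the preceding one to triple $r-1$, and so on.

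Lemma 5 computes (2), and division by its value $\gamma^2$ at $j=0$ proves the claim. An oracle for $\Pi e$ gives the same numbers. Indeed, each $\phi_i$ has coordinate sum zero, so the range of $P$ lies in the range of $\Pi$. Since $\Pi$ commutes with $A$ and $B$, the vector $(1-\Pi)e$ contributes no pole at $r$.

*Choice of parameters.* For an integer $\xi\in[1,j+1]$ and a small rational $\delta>0$, take

$$x_1=1/\xi,\qquad x_2=\xi,\qquad x_3=\dots=x_M=\delta.$$

Then $c_1=\xi^2/(2(\xi^2+\xi+1))$, while $0<c_i\le\delta$ for $i\ge2$. Choose $\omega_i$ within $\delta$ of $-t_i/c_i$. Choose $\alpha_i$ so that the coefficient of $\hat n_i$ in (1) is $J_{ii}$; this is a rational choice because $p_i^2$ and $q_i^2$ are rational. With $U_\xi=2t_1c_1$ we get

$$\|PBP-H_J-U_\xi\hat n_1\hat n_2\|\le M\delta\,(3+2\max_it_i).$$

So we can approximate $I_j(U_\xi)$ to any polynomial number of bits, with $\log(1/\delta)$ polynomial. The $j+1$ nodes $U_\xi$ are at least $t_1/\mathrm{poly}(j)$ apart, and interpolation approximates the coefficients of $I_j$ equally well.

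A closed walk crosses each bond an even number of times. These coefficients are therefore integer polynomials of degree at most $j$ in the $J_{ii}$ and $t_i^2$. They have a known common denominator, and rounding recovers them. ■

### 4.2 Collision histories

Let $\mathcal E$ be a set of integers, called energies. A **collision** on a subset $S$ removes a pair $\{x,y\}$ and inserts a pair $\{x',y'\}\subset\mathcal E$, disjoint from what remains, with $x+y=x'+y'$. The two pairs may coincide. The weight of the collision is

$$(-1)^{i+j+i'+j'}|x-y|\,|x'-y'|,$$

where $i,j$ are the ranks of the removed elements in the old set and $i',j'$ those of the inserted elements in the new set.

A **history** is a sequence of $T$ collisions $S_0\to\dots\to S_T$ on $r$-subsets of $\mathcal E$. Its weight is the product of the collision weights times $\Delta(S_0)\Delta(S_T)$, where $\Delta(S)=\prod_{x<y\text{ in }S}(y-x)$. Let $Z_{r,T}(\mathcal E)$ be the total weight of all histories.

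**Proposition 7** *Let $M=|\mathcal E|\ge r\ge2$. With a moment oracle on $V_{3M,r}$, the number $Z_{r,T}(\mathcal E)$ can be computed in time polynomial in $T$ and $\max_{x\in\mathcal E}|x|$.*

**Proof.** We use the standard conversion of a spectrum into a chain (Wilson, 1975). Apply Gram–Schmidt in $\mathbb R^{\mathcal E}$ to the functions $1,x,\dots,x^{M-1}$. Let $h_1,\dots,h_M$ be the squared norms of the resulting monic polynomials, and $f_1,\dots,f_M$ their normalizations. In this basis, multiplication by $x$ is a tridiagonal matrix $J$ with rational diagonal and $t_i^2=h_{i+1}/h_i$. These data are computable in polynomial time.

Identify $e_Y\in V_{M,r}$ with the increasing wedge product of the $f_i$, $i\in Y$. Hops between neighbors preserve order, so $H_J$ becomes the sum of the actions of $J$ on the $r$ factors (Lieb et al., 1961). Its eigenvectors are the increasing wedge products $u_S$ of coordinate vectors of $\mathbb R^{\mathcal E}$, with integer eigenvalues $\sum_{x\in S}x$. The Vandermonde determinant gives

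$$e=(h_1\cdots h_r)^{-1/2}\sum_S\Delta(S)u_S,\qquad f_1\wedge f_2=(h_1h_2)^{-1/2}\sum_{x<y}(y-x)u_{\{x,y\}}.$$

Also $\hat n_1\hat n_2=CC^*$, where $C$ is exterior multiplication by $f_1\wedge f_2$. Thus $h_1h_2\hat n_1\hat n_2$ removes a pair and inserts a pair, with exactly the signs and factors in the definition of a collision. Placing it between spectral projections $P_E$ of $H_J$ imposes equality of the sums. Hence

$$Z_{r,T}(\mathcal E)=(h_1\cdots h_r)(h_1h_2)^T\sum_E\langle e,P_E(\hat n_1\hat n_2P_E)^Te\rangle.$$

Apply Lemma 5 with $A=H_J$, $B=\hat n_1\hat n_2$, and $\Sigma$ the integers of absolute value at most $r\max|x|$. Proposition 6 supplies the required moments. ■

The number of positions depends only on how many energies there are. Their magnitudes affect only the lengths of the weights and the precision. This separation is what will preserve the exponent of $n$.

## 5 Computing with collisions

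A **transfer program** has $r$ accounts $0,\dots,r-1$, each holding a vector in $\mathbb Z^3$ that is initially zero. Account 0 is the **control**. Step $t\in[T]$ specifies an account $a_t\ne0$ and finite sets $C_t,D_t\subset\mathbb Z^3$. We require $T\ge1$ and $a_t\ne a_{t+1}$.

In a **run**, step $t$ transfers some vector between the control and account $a_t$, leaving the content of the control in $C_t$ and that of the account in $D_t$. The **size** of the program is $M=r+\sum_t(|C_t|+|D_t|)$.

**Proposition 8** *Given moment oracles on $V_{n,r}$ for $3r\le n\le3M$, the runs of a transfer program can be counted in time polynomial in $M$, $T$ and the largest absolute value of a coordinate in its sets.*

**Proof.** Define clock vectors

$$\chi_t=\sum_{u=1}^t(1,u,u^2),\qquad \chi^a_t=\sum_{u\le t,\ a_u=a}(1,u,u^2).$$

We use the following $M$ distinct vectors in $\mathbb Z^8$, called tokens:

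- an initial token $(a,a^2,\mathbf 0,\mathbf 0)$ of time 0 for every account $a$;
- a control token $(0,0,\chi_t,c)$ of time $t$ for every $c\in C_t$;
- a token $(a,a^2,-\chi^a_t,d)$ of time $t$, with $a=a_t$, for every $d\in D_t$.

Let $W$ be one more than four times the largest absolute value of a coordinate. For an integer $\Lambda\ge W^7$, give the token $(a,y_0,\dots,y_6)$ the energy $\Lambda a+\sum_iy_iW^i$. Energies are distinct, and two pairs have equal total energy exactly when they have equal vector sums. The order of the energies does not depend on $\Lambda$, and sorts tokens by account first. The first two coordinates show that a collision preserves the multiset of the two accounts involved.

*One token per account.* It follows that $Z_{r,T}$ is a polynomial in $\Lambda$ of degree at most $r(r-1)+2T$. We find the coefficient of that degree by Proposition 7 and interpolation. Because of the factor $\Delta(S_0)$, a history contributes only if $S_0$, and hence every $S_t$, has one token from each account. All collision signs are then positive. The contribution is

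$$\Big(\prod_{a=1}^{r-1}a!\Big)^2\prod_{\text{collisions}}(a-a')^2,\tag{3}$$

where $a,a'$ are the colliding accounts.

We retain only the histories that contain both a control token of time 0 and one of time $T$. This takes four terms of inclusion–exclusion, deleting either kind of token or both. A term with fewer than $r$ tokens is zero.

*The clock.* Suppose a collision takes the control from time $t$ to time $t'>t$, and account $a$ from time $u$ to time $u'$. Then

$$\chi^a_{u'}-\chi^a_u=\chi_{t'}-\chi_t.$$

So $u'>u$, and the steps of account $a$ in $(u,u']$ have the same number, sum and sum of squares as the integers in $(t,t']$. Among sets of integers of a given size, only intervals minimize the variance. The two sets are therefore equal. Consecutive steps use different accounts, so $t'=t+1$, $a=a_{t'}$ and $u'=t'$. Moreover, $u$ is the previous step of account $a$, or 0 if there is none. The same argument applies to the reverse collision.

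The time of the control thus changes by at most one per collision. A retained history has only $T$ collisions, so it runs straight from 0 to $T$ or straight from $T$ to 0.

In a forward history, collision $t$ involves the control and account $a_t$, and every account starts with its initial token. Conservation of the last three coordinates says that each collision is a transfer. Forward histories are therefore in bijection with runs, and backward histories are their reversals. By (3), the coefficient we have computed is the number of runs times $2(\prod_{a=1}^{r-1}a!)^2\prod_ta_t^2$. ■

### 5.1 Storing a formula's variables

Transfers conserve the total content, whereas a schedule creates and erases bits. We supply the difference from three reservoirs.

**Proposition 9** *Let $\Phi$ have a schedule of width $s$, let $m\ge1$, and put $N=2^{\lceil s/m\rceil}$. In time polynomial in $mN|\Phi|$ one can construct a transfer program whose runs are in bijection with the solutions of $\Phi$. It has $m+5$ accounts, $O(|\Phi|)$ steps, size $O(m^3N|\Phi|)$, and coordinates of magnitude $O(m^3N)$.*

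**Proof.** Accounts $1,\dots,m$ are memory. Account $a$ may hold $x\,(1,a,a^2)$ for an integer $0\le x<N$. Each binary digit of $x$ is a slot, giving at least $s$ slots in all. Digit $i$ of account $a$ has the vector $v=2^i(1,a,a^2)$. Write $v^{(j)}$ for $v$ with all coordinates after the first $j$ set to zero.

Reservoir $j\in\{1,2,3\}$ may hold $-y$ times the $j$th unit vector, for $0\le y\le m^3N$. This covers the most that memory can contain. One last account may hold only zero. We insert a step with this account, keeping the control's allowed set unchanged, whenever two consecutive steps would use the same account.

Between events the control is empty, every live variable has a slot, and unused slots are zero.

*Introducing a variable.* Take an unused slot with vector $v$. Visit reservoirs $j=1,2,3$, allowing the control the contents $\{0,v^{(j)}\}$. Then visit the slot's account, allowing the control only $\{0\}$. The first step has two outcomes. The next two cannot change the control's first coordinate, so everything else is forced. The slot receives 0 in one way and 1 in one way.

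*Forgetting a variable.* Visit its account, require its digit to be zero afterwards, and allow the control $\{0,v\}$. Exactly one transfer is possible, since subtracting $2^i$ from a number whose digit $i$ is zero makes it negative or sets that digit. Then visit reservoirs $j=3,2,1$, allowing the control $\{0,v^{(j-1)}\}$. These steps are forced.

*Testing a clause.* Visit the accounts that hold its variables, of which there are at most three. After each visit, require the clause's digits in that account to be zero. Allow the control all subset sums of the vectors of the clause's slots visited so far.

Any three vectors $(1,a,a^2)$ are linearly independent, so a visit cannot alter what was withdrawn from earlier accounts. The new withdrawal is a sum of powers $2^i$ at the specified digits and leaves those digits zero. It must therefore consist of exactly their stored values. After the last visit the control determines the values of the clause's variables, and at that step we exclude the falsifying subset sum. Finally, revisit the accounts in reverse order, allowing the control the successively smaller sets of subset sums, ending with $\{0\}$. By linear independence each account gets back exactly what it gave.

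A run thus chooses each variable once and survives exactly when all clauses hold. Each event takes $O(1)$ steps, with $|C_t|\le8$ and $|D_t|\le m^3N+1$. ■

## 6 Complexity

**Theorem 10** *Let $\Phi$ have a schedule of width $s$, let $m\ge1$, and put $N=2^{\lceil s/m\rceil}$. The solutions of $\Phi$ can be counted in time $k!^2(mN|\Phi|)^{O(1)}$ with an oracle for Top or Entry of order $k=m+5$, or for Interleaving of order $k=m+7$. Every query has*

$$n=O(m^3N|\Phi|),\qquad \ell\le(mN|\Phi|)^{O(1)},\qquad w\in[1,1+2^{-n}]^{n-1}.$$

**Proof.** Propositions 9 and 8 reduce the count to moment oracles with $r=m+5$ particles. For Top and Entry, Lemmas 2 and 3 implement these oracles with $k=r$. For Interleaving, Lemma 4 passes to $r+1$ particles and two more positions, and Lemmas 2 and 3 then use $k=r+2$. Each reduction is polynomial with an absolute exponent, apart from the number of summands in Lemma 2. ■

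Let $\theta_{\mathrm{pw}}$ be the infimum of the $\theta\ge0$ for which #PW can be solved in time $2^{\theta s}$ times a polynomial in $|\Phi|$. Let $\theta_{\mathrm{top}}$ be the infimum of the $\theta\ge0$ for which there is a constant $c$ such that, for every fixed $k$, Top can be solved in time $O_k(n^{\theta k}\ell^c)$. Define $\theta_{\mathrm{int}}$ in the same way for Interleaving.

**Theorem 11** *We have*

$$\theta_{\mathrm{top}}=\theta_{\mathrm{int}}=\theta_{\mathrm{pw}}\le1.$$

*This remains true when the weights are restricted to $[1,1+2^{-n}]$. The corresponding exponent for Entry is at least $\theta_{\mathrm{pw}}$.*

**Proof.** If $\theta$ is achievable for #PW, Proposition 1 solves both kernel problems in time $(2n)^{\theta k}\ell^c$, with $c$ independent of $k$.

Conversely, suppose that $\theta$ and $c$ are achievable for one of the three problems. Fix $m$ and apply Theorem 10. For an absolute constant $C$, the total time is at most

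$$N^{\theta(m+7)+C(c+1)}$$

times a polynomial in $|\Phi|$ whose degree may depend on $m$. Since $N\le2\cdot2^{s/m}$, we get $\theta_{\mathrm{pw}}\le(\theta(m+7)+C(c+1))/m$. Now let $m\to\infty$. ■

Theorem 11 does not determine $\theta_{\mathrm{pw}}$, and it holds whatever that value is. For an explicit lower bound we use the following assumption.

**(H)** There is no $\delta>0$ for which the solutions of 3-CNF formulas in $\nu$ variables can be counted in time $2^{O(\nu^{1-\delta})}$.

**Theorem 12** *The following hold for each of Top, Interleaving and Entry, with $k$ part of the input, even for weights in $[1,1+2^{-n}]$.*

1. *The problem is #W[1]-hard in the parameter $k$, under parameterized Turing reductions.*
2. *An algorithm with running time $k^{O(k)}\ell^{O(1)}$ would solve #PW in time $2^{O(\sqrt{s\log s})}|\Phi|^{O(1)}$, and hence #3-SAT in time $2^{O(\sqrt{\nu\log\nu})}$.*
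3. *Under (H), there is no algorithm with running time $2^{k^c}\ell^{O(k^{1-\varepsilon})}$ for any constants $c>0$ and $0<\varepsilon<1$.*

**Proof.** Counting $m$-cliques is #W[1]-hard (Flum & Grohe, 2004). Given a graph on $p$ vertices and $m\ge2$, encode $m$ vertices by $\lceil\log_2p\rceil$ variables each. For each two of them, exclude by a clause every pair of codes that is not an edge. After splitting the clauses, the formula has size polynomial in $mp$, width at most $m\lceil\log_2p\rceil+2$, and $m!$ solutions per clique. Theorem 10 applies with $N=O(p)$ and $k\le m+7$. This proves the first claim.

For the second, take $m=\lceil\sqrt{s/\log s}\,\rceil$. Then both $k\log k$ and $\log N$ are $O(\sqrt{s\log s})$. A 3-CNF formula in $\nu$ variables has a schedule of width $\nu$, and has size $O(\nu^3)$ once duplicate clauses are removed.

For the third, we may assume $c\ge2$. Take $s=\nu$ and $m=\lceil\nu^{1/(2c)}\rceil$. Then $\log\ell=O(\nu/m)$, while $k^c$ and $\log(k!^2)$ are $O(\sqrt\nu)$. The total time is $2^{O(\sqrt\nu+\nu/m^\varepsilon)}$, contradicting (H). ■

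The size of the representation does not by itself explain the hardness of Entry. The shape $(n-k,1^k)$ has asymptotically the same dimension as $(n-k,k)$ for fixed $k$, but it is the $k$th exterior power of the shape $(n-1,1)$. In the latter each $1-\tau_i$ has rank one, so on the exterior power $L_w$ acts as the sum of its actions on the factors. In the wedge basis, every entry of $\exp(-L_w)$ is then a $k\times k$ minor of an $(n-1)$-dimensional matrix exponential, computable in polynomial time.

## 7 Conclusions

For weighted adjacent transpositions at high precision, the precomputation assumed by Kondor and Barbosa is as hard as general dynamic programming over about $n^k$ states. One scalar of the precomputed data already has this difficulty. The kernel can be evaluated with exponent $k$, and improving the coefficient of $k$ is equivalent to making the same improvement for #3-SAT of bounded pathwidth. Under (H), the bound $(2k)^{2k+3}$ cannot be extended to cover the precomputation at the cost of a polynomial factor.

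Two restrictions are essential to the proof. First, the formula is stored in the weights, so exactly uniform weights are not covered, although weights exponentially close to them are. Second, the reduction reads polynomially many bits of the kernel, so it does not limit low-precision estimates such as those obtained by sampling.

## References

Arunachalam, S., Bravyi, S., Chowdhury, A., Dutt, A., Gheorghiu, A., & Li, Z. (2026). Quantum impurity models: easy at equilibrium, universal in motion. arXiv:2610.02130.

Bravyi, S., & Gosset, D. (2017). Complexity of quantum impurity problems. *Communications in Mathematical Physics*, *356*.

Bremner, M. J., Ji, Z., Li, X., Mathieson, L., & Morales, M. E. S. (2022). Parameterized complexity of weighted local Hamiltonian problems and the quantum exponential time hypothesis. arXiv:2211.05325.

Childs, A. M., Gosset, D., & Webb, Z. (2013). Universal computation by multiparticle quantum walk. *Science*, *339*.

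Flum, J., & Grohe, M. (2004). The parameterized complexity of counting problems. *SIAM Journal on Computing*, *33*.

Iwata, Y., & Yoshida, Y. (2015). On the equivalence among problems of bounded width. *ESA 2015*.

Jiao, Y., & Vert, J.-P. (2015). The Kendall and Mallows kernels for permutations. *ICML 2015*.

Kempe, J., Kitaev, A., & Regev, O. (2006). The complexity of the local Hamiltonian problem. *SIAM Journal on Computing*, *35*.

Kondor, R., & Barbosa, M. (2010). Ranking with kernels in Fourier space. *COLT 2010*.

Lampis, M. (2025). The primal pathwidth SETH. *SODA 2025*.

Lieb, E., Schultz, T., & Mattis, D. (1961). Two soluble models of an antiferromagnetic chain. *Annals of Physics*, *16*.

*The Local Hamiltonian problem on a line of qubits is QMA-complete.* Preprint, arXiv:2612.40049.

Lomeli, M., Rowland, M., Gretton, A., & Ghahramani, Z. (2018). Antithetic and Monte Carlo kernel estimators for partial rankings. arXiv:1807.00400.

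Ma, S.-K., Dasgupta, C., & Hu, C.-K. (1979). Random antiferromagnetic chain. *Physical Review Letters*, *43*.

Marshall, W. (1955). Antiferromagnetism. *Proceedings of the Royal Society A*, *232*.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., & Lynch, J. (2026). ETH is dead, long live SH. arXiv:2611.02650.

Pham, N. C. M., & Santos, R. A. (2026). Time evolution of impurity models and their universality for quantum computation. arXiv:2604.08466.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, *8*.

Wilson, K. G. (1975). The renormalization group: Critical phenomena and the Kondo problem. *Reviews of Modern Physics*, *47*.
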